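\documentclass[a4paper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\RegLog}{\mathbf{Reg}_{\mathsf{Log}}}
\newcommand{\RegSq}{\mathbf{Reg}_{\mathsf{Sq}}}
\newcommand{\AlgLog}{\mathsf{AlgLog}}
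\newcommand{\AlgSq}{\mathsf{AlgSq}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{Interaction-Grounded Learning without a Shared Decoder:\\ Sharp Horizon Thresholds and Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Interaction-Grounded Learning (IGL), rewards are visible only through an unknown feedback mechanism. Existing guarantees, including those for personalized feedback, need one reward decoder that is valid in every episode. We remove this requirement for contextual Markov Decision Processes (MDPs) with feedback at each turn: every episode brings a new user whose feedback mechanism is hidden and adversarially chosen. Suppose that each user's decoder lies in a class of VC dimension $d$. Under two identifiability conditions on the opening turns, $d+2$ turns per user suffice for $\order(T^{2/3})$ regret, even with adversarial contexts and unknown context-dependent dynamics. Both numbers are optimal. With $d+1$ turns the regret can be linear, and no horizon improves the exponent $2/3$. More generally, for an arbitrary family of noisy feedback mechanisms, we determine the required horizon exactly when actions do not affect transitions, and up to one turn otherwise. When the feedback is separated in mean under a known embedding, three turns suffice and the problem reduces efficiently to online regression.
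\end{abstract}

\section{Introduction}

A system that talks to people is seldom told its reward. It sees a reply, a gesture or a neural signal, and must work out what this says about the user's satisfaction. Interaction-Grounded Learning (IGL) \citep{xie2021} formalizes this problem. Because people express themselves differently, \citet{maghakian2023} and \citet{zhang2024} allow the feedback to depend on the context. \citet{zhang2026} carry this model to contextual MDPs with terminal feedback and prove $\widetilde\order(T^{3/4})$ regret. They name context-dependent dynamics and intermediate personalized feedback as open directions.

In these works, personalization is a function of the observed context. One decoder explains all users, and the learner estimates it by pooling episodes. This excludes a user whose habits cannot be predicted from the context. It also excludes the drifting sensors that were among the original motivations for IGL. With one signal per episode, some such restriction is unavoidable. In the synthetic benchmark of \citet{zhang2026}, for instance, a context bit says whether the user reports $r$ or $1-r$. If that bit were a hidden fair coin, the feedback would be a fair coin too.

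A conversation, however, supplies several signals from the same person, and they can be compared even when none can be interpreted. The difficulty is that they are few and unlabeled, and the user never returns. No user's decoder can be estimated consistently, however many episodes are played. We therefore ask:
\begin{center}\it
If every user has a private way of giving feedback, how many turns with each user are needed to learn an optimal policy, and at what regret?
\end{center}

\subsection{Our Contribution}

We answer both questions under two conditions on the opening turns (Assumption~\ref{asm:open}): the best action stands out more than the worst, and no action rules out a next state that another action allows. Let $H$ be the horizon and $T$ the number of episodes.

\begin{itemize}[leftmargin=*]
\item \textbf{A sharp threshold.} Sublinear regret is possible for every decoder class of VC dimension $d\ge1$ if and only if $H\ge d+2$ (Corollary~\ref{cor:threshold}). The positive result allows adversarial users, adversarial contexts and unknown context-dependent dynamics.
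\item \textbf{Arbitrary feedback.} Given any family of feedback mechanisms, let $k^\star$ be the number of \emph{labeled} examples from a user that are needed to predict that user's next reward better than chance. If actions do not affect transitions, learning without labels is possible exactly when $H\ge k^\star+1$. In an MDP, $k^\star+2$ turns suffice, and the extra turn can be necessary.
\item \textbf{The optimal rate.} For a reward class $\calF$, our regret scales as $T^{2/3}\log^{1/3}|\calF|$ (Theorem~\ref{thm:main}), and this dependence is optimal at every horizon. Just above the threshold, $e^{\Omega(d)}$ episodes can be necessary. With a longer opening, of length linear in $d$, in which actions do not affect transitions, the bound is polynomial in all parameters.
\item \textbf{Efficiency.} If each user's two feedback distributions have separated means under a known embedding, of any dimension, then three turns suffice and online regression oracles attain $\order(T^{2/3})$ regret (Theorem~\ref{thm:efficient}).
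\end{itemize}

Our algorithm learns the reward function without recovering any realized reward. Within an episode, the mean of any statistic of the feedback is an affine function of the mean reward, with the same coefficients at every turn. Section~\ref{sec:test} uses some turns to make the slope positive on average, and two other turns to test a candidate reward function. The test has mean exactly zero at the truth, however poorly the statistic was chosen. Decoding errors therefore reduce its power but create no bias. Section~\ref{sec:online} turns the test into an online algorithm, and Section~\ref{sec:lower} gives the lower bounds.

\subsection{Related Works}

\paragraph{Interaction-Grounded Learning.}
\citet{xie2021} assume that feedback depends only on the reward, and \citet{xie2022} let it depend on the action as well. For context-dependent feedback, \citet{zhang2024} obtain $\widetilde\order(T^{2/3})$ regret in bandits. The $\widetilde\order(T^{3/4})$ bound of \citet{zhang2026} is for i.i.d.\ contexts and context-independent dynamics. Both bounds need an exact decoder shared by all episodes. To the best of our knowledge, no earlier IGL guarantee allows a hidden decoder that changes in every episode. Our model does not contain that of \citet{zhang2026}: we use feedback at every turn, and a user's mechanism may not vary with the state.

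\paragraph{Few Samples per User.}
The closest result in spirit is due to \citet{aliakbarpour2024}. They learn a linear representation shared by task-specific halfspaces from one more example per task than the VC dimension, by detecting unrealizable labelings. Their labels are observed, and there are no decisions. We also use unrealizable labelings, to build weak learners; the sample complexity of weak learning goes back to \citet{goldman1990} and \citet{helmbold1992}. Replacing labels by conditionally independent views is a classical idea \citep{dawid1979,blum1998,allman2009}. Our test is a conditional moment restriction, and enforcing such restrictions with an adversarial critic is known from instrumental variable estimation \citep{dikkala2020}.

\paragraph{Contextual and Latent MDPs.}
We access function classes through online oracles, as do \citet{foster2020} and \citet{levy2023}, who observe rewards. In reward-mixing MDPs \citep{kwon2021}, a hidden variable selects one of a few reward functions in each episode, and correlations between turns identify them. There the rewards are observed and the mixture is fixed. Here the hidden variable is adversarial, may range over an infinite set, and controls what the observations mean.

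\section{Preliminaries}

The state space $\calS$ has $S$ elements and is divided into layers $\calS_1=\{s_1\},\calS_2,\dots,\calS_H$. The action set is $[K]=\{1,\dots,K\}$. Feedback takes values in a countable set $\calY$, such as the set of all strings. A \emph{channel} is a pair $Q=(Q_0,Q_1)$ of distributions on $\calY$.

\paragraph{Learning Protocol.}
Before episode $t\in[T]$, an adversary who knows the past chooses a context $x_t$ and a channel $Q^t$, and reveals only $x_t$. At turn $h\in[H]$, the learner sees $s_{t,h}\in\calS_h$ and plays $a_{t,h}$. A latent reward $r_{t,h}\sim\mathrm{Bernoulli}(f^\star(x_t,s_{t,h},a_{t,h}))$ is drawn, and the learner receives feedback $y_{t,h}$. If $h<H$, the next state is drawn from $P^\star(\cdot\mid x_t,s_{t,h},a_{t,h})$. All draws use fresh randomness. Both $f^\star$ and $P^\star$ are unknown.

\paragraph{Feedback Structure.}
Each user must be consistent within an episode. Some consistency is needed, since an independent hidden flip at every turn would erase all information.

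\begin{assumption}[Private feedback]\label{asm:feedback}
The feedback $y_{t,h}$ is drawn from $Q^t_{r_{t,h}}$, and every $Q^t$ belongs to a known family $\calQ$.
\end{assumption}

For a decoder class $\Phi\subseteq\{0,1\}^{\calY}$, let $\calQ_\Phi$ contain every channel $Q$ for which some $\phi\in\Phi$ satisfies $Q_r(\{y:\phi(y)=r\})=1$ for $r=0,1$. The decoder may depend on $Q$. The smallest interesting example is the \emph{flip family}, where $\calY=\{0,1\}$ and $\Phi=\{y\mapsto y,\ y\mapsto1-y\}$ has VC dimension one.

Write $D_Q=Q_1-Q_0$ and $Q_p=Q_0+pD_Q$, so that $Q_p$ is the law of the feedback when the mean reward is $p$. Write $\ip{\mu}{\phi}=\sum_y\mu(y)\phi(y)$.

\begin{definition}[Grounding number]\label{def:ground}
The \emph{advantage} of a function $G:\{0,1\}^k\times\calY^k\times\calY\to[-1,1]$ is
\[
\inf_{Q\in\calQ}\E\,\ip{D_Q}{G(r_{1:k},y_{1:k},\cdot)},
\]
where the pairs $(r_i,y_i)$ are independent, $r_i$ is a fair bit and $y_i\sim Q_{r_i}$. The \emph{grounding number} $k^\star(\calQ)$ is the least $k\ge0$ for which some $G$ has positive advantage, or $\infty$ if there is none.
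\end{definition}

\paragraph{Realizability.}
The dynamics are accessed through a log-loss oracle, as in \citet{levy2023}.

\begin{assumption}\label{asm:real}
The learner knows a finite class $\calF\ni f^\star$ of $[0,1]$-valued functions, with $|\calF|\ge2$. It also has an online oracle $\AlgLog$ that, given a context, outputs a transition kernel and may then be shown a trajectory. On the transitions shown, the total log-loss of the oracle exceeds that of $P^\star$ by at most $\RegLog$.
\end{assumption}

\paragraph{Identifiability.}
For $v\in\mathbb R^K$, define the \emph{skew} $\sigma(v)=\max v+\min v-2\mean v$. For all real $\alpha,\beta$,
\begin{equation}\label{eq:skew}
\sigma(\alpha\one+\beta v)=\beta\sigma(v),\qquad |\sigma(v)-\sigma(v')|\le4\|v-v'\|_\infty,\qquad \sigma(v)\le\max v-\min v.
\end{equation}

\begin{assumption}[Opening of length $n\le H$]\label{asm:open}
There are known $\eta,\rho\in(0,1]$ such that, in every context $x$:
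\begin{enumerate}[label=(\roman*),nosep]
\item $\sigma(f(x,s,\cdot))\ge\eta$ for all $f\in\calF$ and all states $s$ in layers $1,\dots,n$;
\item $P^\star$ and the kernels output by $\AlgLog$ satisfy $P(s'\mid x,s,a)\ge\rho P(s'\mid x,s,a')$ for all $a,a',s'$ and all states $s$ in layers $1,\dots,n-1$.
\end{enumerate}
\end{assumption}

Part (i) breaks the symmetry between rewards $0$ and $1$. It is a statewise form of the condition of \citet{xie2021}, and it holds with $\eta=\theta-2M/K$ when $\sum_af\le M$, $\max_af\ge\theta$ and $\theta>2M/K$. Heterogeneous states in \citet{zhang2026} need $\theta>M/(K-M)$, a threshold that is smaller by at most a factor of two. Part (ii) cannot be dropped (Proposition~\ref{prop:overlap}). After the opening the MDP is arbitrary, and may contain homogeneous states of unknown value.

If $P^\star$ lies in a finite class $\mathcal P$ of kernels satisfying (ii), exponential weights with rate $1/H$ gives $\RegLog\le H\log|\mathcal P|$. Indeed, the loss of a trajectory is $(1/H)$-exp-concave \citep[Theorem~3.2]{cbl2006}, and mixtures preserve (ii).

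\paragraph{Goal.}
With $V^\star(x)$ the optimal expected total reward in context $x$, the regret is
\[
\Reg=\E\Big[\sum_{t=1}^T\Big(V^\star(x_t)-\sum_{h=1}^Hf^\star(x_t,s_{t,h},a_{t,h})\Big)\Big].
\]

\paragraph{Other Notations.}
We omit the context and the episode index when they are fixed. The expected total reward of a policy $\pi$ under rewards $f$ and kernel $P$ is $V(\pi;f,P)$. An unmarked norm is the Euclidean, Hilbert or Frobenius norm.

\section{Reward Testing without a Decoder}\label{sec:test}

In this section we build a one-episode test of a candidate reward function. Fix a context, a channel $Q\in\calQ$ and a kernel $P$ satisfying Assumption~\ref{asm:open}(ii). Episodes are generated by $f^\star$, $Q$ and $P$; later, $P$ will be the oracle's estimate. Omitted proofs are in Appendix~\ref{app:test}.

\subsection{Step 1: Weak Calibration}

The learner has no labels. If it knew $f^\star$, however, its own random actions could serve as noisy labels.

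\begin{definition}
Let $v=(v_1,\dots,v_k)$ range over lists of vectors in $[0,1]^K$ with $\max v_i-\min v_i\ge\eta$. For $\gamma\in(0,1]$, a \emph{$(k,\gamma)$-calibrator} is a collection of functions $G_v:[K]^k\times\calY^k\times\calY\to[-1,1]$ such that
\[
\E\,\ip{D_Q}{G_v(a_{1:k},y_{1:k},\cdot)}\ge\gamma\qquad\text{for all $v$ and all $Q\in\calQ$,}
\]
where the pairs $(a_i,y_i)$ are independent, $a_i$ is uniform and $y_i\sim Q_{v_i(a_i)}$.
\end{definition}

\begin{lemma}\label{lem:cal}
Let $\Phi$ have VC dimension $d\ge1$, and let $\gamma_0,\Delta\in(0,1]$. A $(k,\gamma)$-calibrator exists in each of the following cases.
\begin{enumerate}[label=(\alph*),nosep]
\item Some $G$ in Definition~\ref{def:ground} has advantage at least $\gamma_0$ with $k$ examples, and $\gamma=\gamma_0(\eta/K)^k$.
\item $\calQ=\calQ_\Phi$, $k=d$ and $\gamma=(\eta/2K)^d/(d+1)$. Moreover, $k^\star(\calQ_\Phi)\le d$.
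\item Each $Q\in\calQ$ has some $\phi\in\Phi$ with $\ip{D_Q}{\phi}\ge\Delta$, $k\ge C_0K^2d/(\eta\Delta)^2$ for a universal constant $C_0$, and $\gamma=\Delta/2$.
\item A known map $\psi$ from $\calY$ into the unit ball of a Hilbert space satisfies $\|\sum_yD_Q(y)\psi(y)\|\ge\Delta$ for all $Q\in\calQ$, $k=1$ and $\gamma=\eta\Delta^2/K$.
\end{enumerate}
\end{lemma}

Cases (a), (c) and (d) allow feedback that does not determine the reward. From now on, we fix a $(k,\gamma)$-calibrator and assume an opening of length $k+2$.

\subsection{Step 2: Probing Policies}

Calibration needs uniform actions, but conditioning on arrival at a target state biases the earlier actions. We remove this bias by reweighting.

For a target $s\in\calS_j$, let $\pi_s$ be a deterministic policy that maximizes the probability of reaching $s$ under $P$, and let $p_s$ be that probability. This is a homing policy in the sense of \citet{zhang2026}, computed here by planning. Put $J=\max\{j,k+2\}$. The \emph{probing policy} $\nu_s$ acts uniformly at turns $1,\dots,k+1$ and $J$, and follows $\pi_s$ otherwise. Its trajectory receives the weight
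\[
\omega=\prod_{h=1}^{k+1}\frac{\rho\,P(s_{h+1}\mid s_h,\pi_s(s_h))}{P(s_{h+1}\mid s_h,a_h)}\in[0,1],\qquad\text{with }0/0=0.
\]

\begin{lemma}\label{lem:probe}
For every bounded function $F$ of the first $J$ turns, $\E_{\nu_s}[\omega F]=\rho^{k+1}\,\Eb_s[F]$. Under $\Eb_s$, the states have the law induced by $\pi_s$; the actions $a_1,\dots,a_{k+1},a_J$ are uniform and independent of each other and of the states; the other actions follow $\pi_s$; and, given all these, the $y_h\sim Q_{f^\star(s_h,a_h)}$ are independent.
\end{lemma}

\begin{proof}
In the probability of a transcript, multiplying by $\omega$ replaces each factor $P(s_{h+1}\mid s_h,a_h)$ with $h\le k+1$ by $\rho P(s_{h+1}\mid s_h,\pi_s(s_h))$. By Assumption~\ref{asm:open}(ii), these two factors vanish together.
\end{proof}

\subsection{Step 3: A Collinearity Test}

Fix a target pair $(s,a)$ with $s\in\calS_j$, a \emph{candidate} $f\in\calF$ and a \emph{critic} $g\in\calF$. Let $b^+$ and $b^-$ be a best and a worst action of $f(s_1,\cdot)$, and set
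\[
c_0=f(s_1,b^+)-f(s_1,b^-),\qquad c_+=f(s_1,b^-)-f(s,a),\qquad c_-=f(s,a)-f(s_1,b^+),
\]
\[
e_{g,f}(s,a)=c_0\,g(s,a)+c_+\,g(s_1,b^+)+c_-\,g(s_1,b^-).
\]
Then $c_0\ge\eta$, $c_0+c_++c_-=0$ and $e_{f,f}=0$. The quantity $e_{g,f}(s,a)$ vanishes exactly when $g$ is an affine function of $f$ on these three state-action pairs.

Let $R$ consist of the first $k$ elements of $\{2,\dots,k+2\}\setminus\{j\}$. The policy $\nu_s$ is uniform at all turns in $R\cup\{1,j\}$. After running it, we calibrate on the turns in $R$ as if the critic were correct:
\[
\wh\phi_g=G_{(g(s_i,\cdot))_{i\in R}}\big((a_i)_{i\in R},(y_i)_{i\in R},\cdot\big).
\]
The test statistic, which lies in $[-2,2]$, is
\begin{equation}\label{eq:Z}
Z(g,f)=\omega\,\one\{s_j=s\}\sgn\big(e_{g,f}(s,a)\big)\Big[c_0\one\{a_j=a\}\wh\phi_g(y_j)+\big(c_+\one\{a_1=b^+\}+c_-\one\{a_1=b^-\}\big)\wh\phi_g(y_1)\Big].
\end{equation}

\begin{lemma}\label{lem:test}
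For all $f,g\in\calF$,
\[
\E_{\nu_s}Z(g,f^\star)=0\qquad\text{and}\qquad \E_{\nu_s}Z(f^\star,f)\ge\frac{\gamma\rho^{k+1}}K\,p_s\,|e_{f^\star,f}(s,a)|.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:probe}, and condition under $\Eb_s$ on the states and on the turns in $R$. This fixes $\wh\phi_g$. For $h\in\{1,j\}$ and $b\in[K]$, the conditional mean of $\one\{a_h=b\}\wh\phi_g(y_h)$ is
\[
\tfrac1K\big(\ip{Q_0}{\wh\phi_g}+f^\star(s_h,b)\ip{D_Q}{\wh\phi_g}\big).
\]
The coefficients sum to zero, so on $\{s_j=s\}$ the bracket in \eqref{eq:Z} has conditional mean $\ip{D_Q}{\wh\phi_g}\,e_{f^\star,f}(s,a)/K$. This is zero if $f=f^\star$. If $g=f^\star$, then given the states, the turns in $R$ have the law required by the calibrator. Hence $\ip{D_Q}{\wh\phi_g}$ has mean at least $\gamma$ given the states, which proves the second claim.
\end{proof}

The test controls $\Err(f)=\sum_{s,a}p_s|e_{f^\star,f}(s,a)|$, which measures the error of $f$ only up to an affine map. This is enough for planning.

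\begin{lemma}\label{lem:plan}
If $\pi_f$ is optimal for $(f,P)$, then $\max_\pi V(\pi;f^\star,P)-V(\pi_f;f^\star,P)\le4H\Err(f)/\eta^2$.
\end{lemma}

\section{Online Policy Learning}\label{sec:online}

Lemma~\ref{lem:test} guarantees power only when the critic is $f^\star$, which is unknown. Algorithm~\ref{alg:main} resolves this circularity by playing two copies of exponential weights against each other. The critic scores almost as much as $f^\star$ would score. The candidate concedes little more than $f^\star$ would concede, which is zero in expectation.

\begin{algorithm}[ht]
\caption{IGL with private feedback}\label{alg:main}
\textbf{Input:} $\calF$, a $(k,\gamma)$-calibrator, $\AlgLog$, $\eps\in(0,1]$, $\lambda>0$. Set $w(f)=w'(f)=1$ for all $f\in\calF$.

\textbf{For} $t=1,\dots,T$:
\begin{enumerate}[nosep]
\item Observe $x_t$ and obtain $\wh P_t$ from $\AlgLog$. Independently draw $f_t\propto w$ and $g_t\propto w'$.
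\item With probability $1-\eps$, play an optimal policy for $(f_t,\wh P_t)$ in context $x_t$.
\item Otherwise draw $(s,a)$ uniformly, run $\nu_s$ and form the statistic $Z_t$ of \eqref{eq:Z}, both built from $P=\wh P_t$. Show the trajectory to $\AlgLog$, and for all $f,g\in\calF$ update
\[
w(f)\leftarrow w(f)e^{-\lambda Z_t(g_t,f)},\qquad w'(g)\leftarrow w'(g)e^{\lambda Z_t(g,f_t)}.
\]
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that $\calQ$ has a $(k,\gamma)$-calibrator and that Assumptions~\ref{asm:feedback}, \ref{asm:real} and \ref{asm:open} hold with $n=k+2$. For suitable $\eps$ and $\lambda$, Algorithm~\ref{alg:main} satisfies
\[
\Reg=\order\left(H\Big(\frac{SK^2}{\eta^2\gamma\rho^{k+1}}\Big)^{2/3}\big(\log|\calF|+\RegLog\big)^{1/3}\,T^{2/3}\right).
\]
If instead $n=H=k+1$ and $\rho=1$, a variant of the algorithm satisfies the same bound.
\end{theorem}

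The bound depends on the feedback only through $k$ and $\gamma$. It does not involve the number of channels, the size of $\calY$, or how channels depend on contexts. The proof is in Appendix~\ref{app:main}.

Algorithm~\ref{alg:main} enumerates $\calF$. In the embedding setting of Lemma~\ref{lem:cal}(d), a regression oracle can replace this enumeration. Let $\Pi$ subtract from a vector the mean of its entries. For a state $s'$ in the opening and any state $s$, define
\[
u_f=\Pi f(x,s',\cdot)\in\mathbb R^K,\qquad w_f=\Pi\big(f(x,s_1,\cdot),f(x,s,\cdot)\big)\in\mathbb R^{2K},\qquad A_f(x,s',s)=\frac{u_fw_f^\top}{\|u_f\|\|w_f\|}.
\]
Let $\AlgSq$ be an online regression oracle whose predictions are matrices of norm at most one. Suppose that its squared-loss regret against $\{A_f:f\in\calF\}$ is at most $\RegSq$ whenever the labels have norm at most $B=3K^2/(\eta\Delta)^2$. For finite $\calF$, exponential weights gives $\RegSq=\order(B^2\log|\calF|)$. The next theorem also holds for infinite $\calF$.

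\begin{theorem}\label{thm:efficient}
In the setting of Lemma~\ref{lem:cal}(d), suppose that Assumptions~\ref{asm:feedback}, \ref{asm:real} and \ref{asm:open} hold with $n=3$. There is an algorithm that uses $\mathrm{poly}(S,K)$ time and oracle calls per episode, accesses $\psi$ only through inner products, and satisfies
\[
\Reg=\order\left(H\Big(\frac{SK}{\eta^2\rho^2}\Big)^{2/3}\big(\RegSq+B^2\RegLog\big)^{1/3}\,T^{2/3}\right).
\]
\end{theorem}

The regression is misspecified, since the label has mean $cA_{f^\star}$ for an adversarial $c\ge1$. The normalization makes $A_{f^\star}$ the best prediction in the unit ball for every such $c$. Appendix~\ref{app:efficient} gives the algorithm and its analysis.

\section{Lower Bounds}\label{sec:lower}

The following bounds hold even if the learner knows the transitions, the channels are drawn i.i.d.\ from a known law, and the learner reacts to feedback within an episode. Each asserts that every algorithm incurs the stated regret for some $f^\star\in\calF$. The proofs are in Appendix~\ref{app:lower}.

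\begin{theorem}\label{thm:lower}
Fix $K\ge10$. There are instances satisfying Assumption~\ref{asm:open} with $n=H$ and $\eta=1/10$ for which the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item For any family $\calQ$ and any $H\le k^\star(\calQ)$, $\Reg\ge T/8$, with $\rho=1$.
\item For every $d\ge1$, there is a class $\Phi$ of VC dimension $d$ such that, for $\calQ_\Phi$ and any $H\le d+1$, $\Reg\ge T/32$, with $\rho=1/2$.
\item For the same class and any $H\le3d/2$, $\Reg\ge T/8$ whenever $T\le e^{d/12}/8$, with $\rho=1$.
\item For the flip family, any $H$ and any $L\in[T]$, $\Reg\ge L^{1/3}T^{2/3}/16$, with $|\calF|=2^L$ and $\rho=1$.
\end{enumerate}
In (a)--(c), there is one context, $|\calF|=2$, and only the law of the channels depends on $T$.
\end{theorem}

Part (b) explains why planning costs a turn. The channels are modeled on secret sharing \citep{shamir1979}, so that $d+1$ signals reveal essentially only whether \emph{all} rewards were one. The learner can then estimate the product of the mean rewards along a trajectory. Doubling the rewards at one turn and halving them at another preserves every such product, but it can change the optimal policy.

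Call $\calQ$ \emph{learnable at horizon $H$} if $o(T)$ regret is achievable for all finite reward and transition classes that satisfy Assumption~\ref{asm:open} with $n=H$. Lemma~\ref{lem:cal}(a,b), Theorem~\ref{thm:main} and Theorem~\ref{thm:lower}(a,b) together give the thresholds.

\begin{corollary}\label{cor:threshold}
Any family $\calQ$ is learnable if $H\ge k^\star(\calQ)+2$, and is not learnable if $H\le k^\star(\calQ)$. Among MDPs whose transitions do not depend on the action, it is learnable if and only if $H\ge k^\star(\calQ)+1$. For $d\ge1$, the family $\calQ_\Phi$ is learnable for every $\Phi$ of VC dimension $d$ if and only if $H\ge d+2$.
\end{corollary}

Finally, a long horizon cannot replace the condition on the opening transitions.

\begin{proposition}\label{prop:overlap}
For the flip family and every $H\ge2$, there is an instance with known deterministic transitions that satisfies Assumption~\ref{asm:open}(i) in all layers and forces $\Reg\ge T/4$.
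\end{proposition}

\section{Conclusion and Future Works}

Feedback at several turns makes IGL possible without a shared decoder. The required horizon is governed by the sample size of weak supervised learning, and the optimal worst-case regret is of order $T^{2/3}$. Three questions remain. We have not classified the families that are learnable in general MDPs at $H=k^\star+1$. We have not optimized the dependence on $S$, $K$ and $H$. Lastly, our reduction to regression covers only the embedding setting, and we do not know whether it extends to all calibrators.

\appendix

\section{Omitted Details in Section~\ref{sec:test}}\label{app:test}

\begin{proof}[Proof of Lemma~\ref{lem:cal}]
Let $a_i^+$ and $a_i^-$ be a best and a worst action of $v_i$, with values $v_i^+$ and $v_i^-$. Put $u_i=\one\{a_i=a_i^+\}-\one\{a_i=a_i^-\}$. For every bounded $\phi$,
\begin{equation}\label{eq:contrast}
\E[u_i\phi(y_i)]=\frac{v_i^+-v_i^-}{K}\ip{D_Q}{\phi}.
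\end{equation}

\emph{(a)} We cancel the label noise with signed weights, in the manner of \citet{natarajan2013}. For $r\in\{0,1\}$, let
\[
m_i(r,a)=(r-v_i^-)\one\{a=a_i^+\}+(v_i^+-r)\one\{a=a_i^-\}\in[-1,1].
\]
Since $Q_p$ is affine in $p$, we have $\frac1K\sum_am_i(r,a)Q_{v_i(a)}=\frac{v_i^+-v_i^-}KQ_r$. Define
\[
G_v(a_{1:k},y_{1:k},y')=2^{-k}\sum_{r\in\{0,1\}^k}G(r,y_{1:k},y')\prod_{i=1}^km_i(r_i,a_i)\in[-1,1].
\]
By independence, $\E\ip{D_Q}{G_v}$ equals $\prod_i\frac{v_i^+-v_i^-}K$ times the expectation in Definition~\ref{def:ground}. It is therefore at least $\gamma_0(\eta/K)^k$.

\emph{(b)} For every $w\in\calY^{d+1}$, choose a pattern $z(w)\in\{0,1\}^{d+1}$ that no member of $\Phi$ produces on $w$. The sets $E_z=\{w:z(w)=z\}$ partition $\calY^{d+1}$. Fix $Q\in\calQ_\Phi$. Under $\bigotimes_iQ_{z_i}$, the decoder of $Q$ produces the pattern $z$ almost surely, so $E_z$ has probability zero. The standard hybrid decomposition gives
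\[
\bigotimes_{i=1}^{d+1}Q_{z_i}-Q_0^{\otimes(d+1)}=\sum_{i:z_i=1}\mu_{z,i},\qquad \mu_{z,i}=Q_{z_1}\otimes\dots\otimes Q_{z_{i-1}}\otimes D_Q\otimes Q_0^{\otimes(d+1-i)}.
\]
Evaluating on $E_z$ and summing over $z$ yields $\sum_z\sum_{i:z_i=1}\mu_{z,i}(E_z)=-1$. Define
\[
G(r,y_{1:d},y')=-\frac1{d+1}\sum_{i=1}^{d+1}\ \sum_{z:z_i=1}\one\big\{r=(z_1,\dots,z_{i-1},0,\dots,0)\big\}\,\one\big\{(y_{1:i-1},y',y_{i:d})\in E_z\big\}.
\]
For each $i$, at most one $z$ contributes, so $G\in[-1,0]$. In Definition~\ref{def:ground}, the product of indicators with index $(i,z)$ contributes $2^{-d}\mu_{z,i}(E_z)$. Thus $G$ has advantage $2^{-d}/(d+1)$, and (a) applies.

\emph{(c)} Let $G_v(a_{1:k},y_{1:k},\cdot)$ be a maximizer $\wh\phi\in\Phi$ of $\frac1k\sum_iu_i\phi(y_i)$. By \eqref{eq:contrast}, this objective has mean $\beta\ip{D_Q}{\phi}$, where $\beta\ge\eta/K$ does not depend on $\phi$. On any fixed list of at most $k$ points, with independent uniform signs $\xi_i$, a class of VC dimension $d$ satisfies $\E\sup_\phi|\sum_i\xi_i\phi(y_i)|\le C_1\sqrt{dk}$ for a universal $C_1$ \citep[Section~3]{boucheron2005}. The pairs $(u_i,y_i)$ are independent and $u_i\in\{-1,0,1\}$. Hence symmetrization bounds the expected uniform deviation of the objective from its mean by $2C_1\sqrt{d/k}$. It follows that $\E\ip{D_Q}{\wh\phi}\ge\Delta-4C_1K\sqrt{d/k}/\eta$, which is at least $\Delta/2$ for $C_0=64C_1^2$.

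\emph{(d)} Take $G_v(a_1,y_1,y')=u_1\ip{\psi(y_1)}{\psi(y')}$, and let $m=\sum_yD_Q(y)\psi(y)$. By \eqref{eq:contrast}, $\E\ip{D_Q}{G_v}=\E[u_1\ip{\psi(y_1)}{m}]=(v_1^+-v_1^-)\|m\|^2/K\ge\eta\Delta^2/K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Write $e=e_{f^\star,f}$. Rearranging its definition gives, for all $(s,a)$,
\[
f^\star(s,a)=\alpha+\beta f(s,a)+\frac{e(s,a)}{c_0},\qquad \beta=\frac{f^\star(s_1,b^+)-f^\star(s_1,b^-)}{c_0},\qquad \alpha=f^\star(s_1,b^-)-\beta f(s_1,b^-).
\]
Suppose first that $\beta\ge0$. Every trajectory has $H$ turns, so $\pi_f$ is optimal for the rewards $\alpha+\beta f$. Every policy visits $(s,a)$ with probability in $[0,p_s]$. Hence $\pi_f$ loses at most $\Err(f)/c_0\le\Err(f)/\eta$.

Now suppose that $\beta<0$. By \eqref{eq:skew}, $\alpha+\beta f(s_1,\cdot)$ has negative skew, whereas $f^\star(s_1,\cdot)$ has skew at least $\eta$. Thus $\eta\le4\max_a|e(s_1,a)|/c_0$. Since $p_{s_1}=1$, we get $\Err(f)\ge\eta^2/4$. The claim follows because no policy loses more than $H$.
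\end{proof}

\section{Omitted Details in Section~\ref{sec:online}}

\subsection{Guarantee for Transition Estimation}

Both algorithms run $\nu_s$, for a uniform $s$, with probability $\eps$, and show $\AlgLog$ only these episodes. In episode $t$, compare the trajectory laws of $\nu_s$ under $P^\star$ and under $\wh P_t$. Let $\delta_t(s)$ be their total variation distance and $\kappa_t(s)$ the KL divergence of the first from the second. Let $\delta_t$ and $\kappa_t$ be the averages over $s$. Adding the feedback to the trajectory changes neither quantity, since its conditional law is the same in both cases.

The conditional expected excess log-loss in episode $t$ is $\eps\kappa_t$. The inequalities of Pinsker and Cauchy--Schwarz therefore give
\begin{equation}\label{eq:dyn}
\eps\sum_t\E\kappa_t\le\RegLog,\qquad \sum_t\E\delta_t\le\sqrt{T\RegLog/(2\eps)}.
\end{equation}

\begin{lemma}\label{lem:dyn}
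Every Markov policy $\pi$ satisfies $|V(\pi;f^\star,P^\star)-V(\pi;f^\star,\wh P_t)|\le HSK\rho^{-(k+1)}\delta_t$.
\end{lemma}

\begin{proof}
For $s\in\calS_j$ with $j<H$, let $\theta(s,a)=\max_E\big(\wh P_t(E\mid s,a)-P^\star(E\mid s,a)\big)$. Coupling the trajectories until they first differ bounds the left side by $H\sum_sp_s\max_a\theta(s,a)$, where $p_s$ is computed under $\wh P_t$.

Take a maximizing set $E$, run $\nu_s$, and consider
\[
X=\one\{s_j=s,a_j=a\}\big(\one\{s_{j+1}\in E\}-P^\star(E\mid s,a)\big).
\]
This variable lies in an interval of length one and has mean zero under $P^\star$. Under $\wh P_t$, its mean is at least $\rho^{k+1}p_s\theta(s,a)/K$, by Lemma~\ref{lem:probe} and $\omega\le1$. Hence $p_s\theta(s,a)\le K\rho^{-(k+1)}\delta_t(s)$. Summing over $s$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Set
\[
\Lambda=\log|\calF|+\RegLog,\qquad C=\frac{SK^2}{\eta^2\gamma\rho^{k+1}},\qquad \eps=\min\{1,(C^2\Lambda/T)^{1/3}\},\qquad \lambda=\sqrt{\Lambda/(2\eps T)}.
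\]
If $\eps=1$, the claim follows from $\Reg\le HT$, so assume that $\eps<1$. Put $Z_t\equiv0$ in episodes without probing, and let $\Err_t$ denote $\Err$ for $x_t$ and $\wh P_t$.

\paragraph{Bounding the test scores.}
Over $N$ rounds with losses in $[-2,2]$, exponential weights has regret at most $\log|\calF|/\lambda+2\lambda N$ \citep[Theorem~2.2]{cbl2006}. Here $N$ is the number of probing episodes, and $\E N=\eps T$. Given the past and $(x_t,Q^t,\wh P_t)$, the draws $f_t$, $g_t$ and the function $Z_t$ are independent. The regret bound thus applies in expectation to the sampled functions:
\[
\E\sum_t\big(Z_t(f^\star,f_t)-Z_t(g_t,f_t)\big)\le2\sqrt{2\eps T\Lambda},\qquad \E\sum_t\big(Z_t(g_t,f_t)-Z_t(g_t,f^\star)\big)\le2\sqrt{2\eps T\Lambda}.
\]

\paragraph{Bounding the reward error.}
Apply Lemma~\ref{lem:test} under $\wh P_t$ and average over the $SK$ targets. Passing to $P^\star$ changes the mean of each statistic by at most $4\delta_t$, so
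\[
\E\big[Z_t(f^\star,f_t)-Z_t(g_t,f^\star)\big]\ge\eps\,\E\Big[\frac{\gamma\rho^{k+1}}{SK^2}\Err_t(f_t)-8\delta_t\Big].
\]
Adding the two regret bounds and using \eqref{eq:dyn}, we obtain $\sum_t\E\Err_t(f_t)\le12\eta^2C\sqrt{T\Lambda/\eps}$.

\paragraph{Final bound.}
Probing episodes cost at most $\eps HT$ in expectation. By Lemmas~\ref{lem:plan} and~\ref{lem:dyn}, any other episode costs at most $4H\Err_t(f_t)/\eta^2+2HC\delta_t$. Therefore
\[
\Reg\le\eps HT+50HC\sqrt{T\Lambda/\eps}=51H(C^2\Lambda)^{1/3}T^{2/3}.
\]

\paragraph{The case $H=k+1$ and $\rho=1$.}
Let every probing policy be uniform, and set $\omega=1$ and $R=[H]\setminus\{j\}$. The actions are already independent of the states. In the definitions of $b^\pm$, $c_0$, $c_\pm$, $e_{g,f}$ and $Z$, replace the state $s_1$ by the target $s$, and turn $1$ by turn $j$. The proofs of Lemmas~\ref{lem:test} and~\ref{lem:dyn} are unchanged.

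Take $\pi_f$ to be greedy for $f$. The argument for Lemma~\ref{lem:plan}, applied at the single state $s$, shows that the greedy action loses at most $4\max_a|e_{f^\star,f}(s,a)|/\eta^2$ there. Every policy visits $s$ with probability $p_s$, so Lemma~\ref{lem:plan} still holds. The rest of the proof is identical.\qed

\subsection{Proof of Theorem~\ref{thm:efficient}}\label{app:efficient}

\paragraph{The algorithm.}
Here $k=1$, so a target $s\in\calS_j$ has one calibration turn $i\in\{2,3\}$. Let $\wh A_t$ be the current predictor of $\AlgSq$. With probability $\eps$, run $\nu_s$ for a uniform $s$ and show the trajectory to $\AlgLog$. Then, with probability $\omega\one\{s_j=s\}$, give $\AlgSq$ the input $(x_t,s_i,s)$ and the label
\[
Y=\frac{2K^2}{\eta^2\Delta^2}\,(\Pi\mathbf e_{a_i})\Big(\Pi\big(\ip{\psi(y_i)}{\psi(y_1)}\mathbf e_{a_1},\ \ip{\psi(y_i)}{\psi(y_j)}\mathbf e_{a_j}\big)\Big)^{\!\top},
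\]
where $\mathbf e_a$ is a standard basis vector of $\mathbb R^K$. Note that $\|Y\|\le B$.

In the other episodes, compute for each target $s$ and each $s'\in\calS_i$ a top right singular vector $v=(v',v'')\in\mathbb R^K\times\mathbb R^K$ of $\wh A_t(x_t,s',s)$. Let $\wh r_{s'}(s,\cdot)$ be the vector
\begin{equation}\label{eq:ratio}
\big(v''-\mean(v')\one\big)/\sigma(v'),
\end{equation}
clipped to $[-1/\eta,1/\eta]$, or zero if $\sigma(v')=0$. Set $\wh r(s,\cdot)=\Eb_s[\wh r_{s_i}(s,\cdot)\mid s_j=s]$, or zero if $p_s=0$. This average involves only $\pi_s$ and $\wh P_t$, and is computed by dynamic programming. Play an optimal policy for $(\wh r,\wh P_t)$.

\paragraph{Bounding the regression error.}
Condition under $\Eb_s$ on the states, with $s_j=s$. Write $A=A_{f^\star}(x_t,s_i,s)$, $\wh A=\wh A_t(x_t,s_i,s)$ and $\zeta=\|\wh A-A\|$. The mean of $\psi(y)$ under $Q^t_p$ has the form $m_0+pm$ with $\|m\|\ge\Delta$. Centering the rows and columns removes every term that contains $m_0$, so
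\[
\Eb_s[Y\mid\text{states}]=\frac{2\|m\|^2}{\eta^2\Delta^2}u_{f^\star}w_{f^\star}^\top=cA.
\]
Here $c\ge1$, because $\|u_{f^\star}\|$ and $\|w_{f^\star}\|$ are at least $\eta/\sqrt2$. Let $\ell=\|\wh A-Y\|^2-\|A-Y\|^2$. Since $\ip{\wh A}{A}\le1$,
\[
\Eb_s[\ell\mid\text{states}]=\|\wh A\|^2-1+2c\big(1-\ip{\wh A}{A}\big)\ge\zeta^2,\qquad |\ell|\le4B\zeta\le8B.
\]

In a probing episode, let $X$ equal $\ell$ if the example is given to $\AlgSq$, and zero otherwise. Put $M_t=\sum_s\Eb_s[\one\{s_j=s\}\zeta^2]$ and $\mu_t=\rho^2M_t/S$. Let $\mathsf p$ and $\mathsf q$ be the laws of the episode, including the learner's draws, under $P^\star$ and $\wh P_t$. Lemma~\ref{lem:probe} gives $\E_{\mathsf q}X\ge\mu_t$ and $\E_{\mathsf q}X^2\le16B^2\mu_t$. Moreover,
\[
\mathsf p-\mathsf q=(\sqrt{\mathsf p}-\sqrt{\mathsf q})^2+2\sqrt{\mathsf q}(\sqrt{\mathsf p}-\sqrt{\mathsf q}),\qquad \sum(\sqrt{\mathsf p}-\sqrt{\mathsf q})^2\le\kappa_t.
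\]
By Cauchy--Schwarz, $\E_{\mathsf p}X\ge\mu_t-8B\kappa_t-8B\sqrt{\mu_t\kappa_t}\ge\mu_t/2-40B^2\kappa_t$. The guarantee of $\AlgSq$ and \eqref{eq:dyn} now yield
\begin{equation}\label{eq:M}
\sum_t\E M_t\le\frac{2S\Lambda'}{\eps\rho^2},\qquad \Lambda'=\RegSq+40B^2\RegLog.
\end{equation}

\paragraph{Bounding the reward error.}
Let $z=(f^\star(s_1,\cdot),f^\star(s,\cdot))$, and let $r^\circ(s,\cdot)$ be \eqref{eq:ratio} evaluated at $v=z$. Its entries lie in $[-1/\eta,1/\eta]$. For the unit singular vector $v$, the matrix $\wh Avv^\top$ is a best approximation of $\wh A$ of rank at most one. Hence $\|\wh Avv^\top-A\|\le2\zeta$. Multiply on the left by $\|w_{f^\star}\|u_{f^\star}^\top/\|u_{f^\star}\|$ and use $\|w_{f^\star}\|\le\sqrt{K/2}$. This shows that some vector $\alpha\one+\beta v$ is within $\tau=\sqrt{2K}\zeta$ of $z$ in the supremum norm.

If $\tau\le\eta/8$, the first half of that vector has skew at least $\eta/2$, so $\beta\ne0$ and $\sigma(v')\ne0$. By \eqref{eq:skew}, the ratio \eqref{eq:ratio} is invariant under such affine maps. Its error is therefore at most $4\tau/\eta+8\tau/\eta^2$. If $\tau>\eta/8$, clipping bounds the error by $2/\eta$. In both cases, $\|\wh r_{s_i}(s,\cdot)-r^\circ(s,\cdot)\|_\infty\le16\tau/\eta^2$.

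\paragraph{Final bound.}
The function $f^\star$ is an affine function of $r^\circ$ with slope $\sigma(f^\star(s_1,\cdot))\in(0,1]$. Thus the policy for $\wh r$ loses, under $\wh P_t$, at most
\[
2\sum_sp_s\|\wh r(s,\cdot)-r^\circ(s,\cdot)\|_\infty\le\frac{32\sqrt{2K}}{\eta^2}\sum_s\Eb_s[\one\{s_j=s\}\zeta]\le\frac{32\sqrt{2KSM_t}}{\eta^2}.
\]
Together with \eqref{eq:dyn}, \eqref{eq:M} and Lemma~\ref{lem:dyn}, this gives $\Reg\le\eps HT+\order(HC'\sqrt{T\Lambda'/\eps})$, where $C'=SK/(\eta\rho)^2$. Choose $\eps=\min\{1,(C'^2\Lambda'/T)^{1/3}\}$.\qed

\section{Omitted Details in Section~\ref{sec:lower}}\label{app:lower}

A reward vector $\theta\mathbf e_a$ has skew $\theta(1-2/K)$, which is at least $1/10$ when $\theta\ge1/8$ and $K\ge10$.

For a law $\mu$ on channels and $r\in\{0,1\}^H$, let $W_r=\E_{Q\sim\mu}\bigotimes_hQ_{r_h}$. For a trajectory $\tau$ of states and actions, let $\Pr_f(r\mid\tau)$ be the product Bernoulli law with means $f(s_h,a_h)$. Under any strategy, the probability of $(\tau,r,y_{1:H})$ in one episode is
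\begin{equation}\label{eq:factor}
\prod_{h\le H}\Pr(a_h\mid\text{observed past})\cdot\prod_{h<H}P^\star(s_{h+1}\mid s_h,a_h)\cdot\Pr\nolimits_f(r\mid\tau)\cdot W_r(y_{1:H}).
\end{equation}
Put $W_{f,\tau}=\sum_r\Pr_f(r\mid\tau)W_r$. All distances below are in total variation. We use two observations.

First, if $W_{f,\tau}$ and $W_{f',\tau}$ are within $\zeta$ for every $\tau$, then the laws of the observed episode are within $K^H\zeta$. To see this, bound the first product in \eqref{eq:factor} by one and sum over trajectories.

Second, suppose that for every strategy the laws of an observed episode under $f$ and $f'$ are within $1/(2T)$. By coupling, the laws of the whole interaction are within $1/2$. Suppose also that, at $s_1$, action $1$ is suboptimal by at least $c$ under one function, and every other action is suboptimal by at least $c$ under the other. Then the two regrets sum to at least $cT/2$, so one of them is at least $cT/4$.

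\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $k=H-1<k^\star(\calQ)$. Consider the vectors
\[
b_Q(r,y_{1:k},y')=2^{-k}D_Q(y')\prod_{i=1}^kQ_{r_i}(y_i),\qquad Q\in\calQ,
\]
in $\ell^1(\{0,1\}^k\times\calY^{k+1})$. If their convex hull had positive distance from zero, the Hahn--Banach theorem would give $G\in\ell^\infty$ with $\|G\|_\infty\le1$ and $\inf_Q\ip{b_Q}{G}>0$. This contradicts $k<k^\star(\calQ)$.

Hence finitely supported laws $\mu$ make $\|\E_\mu b_Q\|_1$ arbitrarily small. For such $\mu$, changing the last bit of $r\in\{0,1\}^H$ changes $W_r$ by at most $2^k\|\E_\mu b_Q\|_1$. Permuting coordinates gives the same bound for every bit. All the $W_r$ can therefore be made arbitrarily close to each other.

Take one state per layer. Let $f$ equal $\frac12\mathbf e_1$ and $f'$ equal $\frac12\mathbf e_2$ at every state. The two observations apply with $c=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
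Let $\calY$ be the disjoint union of the planes $\mathbb F_q^2$ over primes $q>d$. Let $\Phi$ consist of the indicators of graphs of polynomials of degree less than $d$, each in its own plane. By interpolation, any $d$ points of one plane with distinct first coordinates are shattered. No $d+1$ points are shattered: if they lie on one graph, then any graph through $d$ of them contains the last. So the VC dimension is $d$.

Fix a large prime $q$. To draw a channel, choose a uniform polynomial over $\mathbb F_q$ of degree less than $d$. Let $Q_1$ be uniform on its graph and $Q_0$ uniform on the rest of the plane. Let $U$ be uniform on $(\mathbb F_q^2)^H$. We claim that
\begin{equation}\label{eq:mask}
W_r\text{ is within }2H^2/q\text{ of }U\qquad\text{whenever }\textstyle\sum_hr_h\le d.
\end{equation}
Replacing $Q_0$ by the uniform law on the plane costs at most $H/q$. The first coordinates are independent and uniform, so they are distinct except with probability $H^2/q$. At up to $d$ distinct points, the values of the polynomial are independent and uniform. This proves \eqref{eq:mask}.

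If $H\le d$, then \eqref{eq:mask} covers every $r$, and the instance in (a) applies. Let $H=d+1$. Now $W_{f,\tau}$ is within $2H^2/q$ of
\[
(1-\pi_\tau)U+\pi_\tau W_{(1,\dots,1)},\qquad \pi_\tau=\prod_hf(s_h,a_h).
\]
Let layer $2$ have a good state and a bad state, and let every other layer have one state. From $s_1$, action $1$ leads to the good state with probability $1/3$, and each other action does so with probability $2/3$. Thus $\rho=1/2$. The reward vector is $\alpha\mathbf e_1$ at $s_1$, $\beta\mathbf e_1$ at the good state, $\frac\beta4\mathbf e_1$ at the bad state, and $\mathbf e_1$ in later layers. The two reward functions are given by
\[
(\alpha,\beta)=(\tfrac18,1)\qquad\text{and}\qquad(\alpha,\beta)=(\tfrac14,\tfrac12).
\]
Both have $\alpha\beta=1/8$, so they have the same $\pi_\tau$ on every trajectory. Under optimal continuation, the value of action $1$ at $s_1$ exceeds that of any other action by $\alpha+\frac12\beta-\frac34\beta$. This equals $-1/8$ for the first function and $1/8$ for the second. For $q\ge8H^2K^HT$, the two observations apply with $c=1/8$.
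\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Use the channels from (b) and the two reward functions from (a). Define a reference episode by replacing every $W_r$ in \eqref{eq:factor} with $U$. Its observed part has the same law under both functions. In the reference episode, each reward has conditional mean at most $1/2$. By Hoeffding's inequality and $H\le3d/2$, the event $\sum_hr_h>d$ has probability at most $\exp(-2(d-H/2)^2/H)\le e^{-d/12}$.

Now sum the positive part of the reference law minus the true law. By \eqref{eq:mask}, the two laws are within $e^{-d/12}+2H^2K^H/q$. If $T\le e^{d/12}/8$ and $q$ is large, the observed episodes under the two functions are therefore within $1/(2T)$. The second observation applies with $c=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(d)]
We create a costly revealing action, as in lower bounds for partial monitoring \citep{cbls2006}. Each user draws a fair bit $\xi$ and reports $y_h=r_h\oplus\xi$. There is one state per layer. In the first $Lm$ episodes, each of $L$ contexts is presented $m=\lfloor T/L\rfloor$ times. We ignore later episodes, whose regret is nonnegative.

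Let $\epsilon=m^{-1/3}/4$. For $\theta\in\{\pm1\}^L$, the reward vector in context $x$ is $(\frac12+\theta_x\epsilon,\frac12-\theta_x\epsilon,0,\dots,0)$ at $s_1$, which has skew at least $3/10$, and $\frac12\mathbf e_1$ at later states. Let $R_x(\theta)$ be the regret incurred in context $x$, and let $\theta'$ differ from $\theta$ only at $x$.

Consider an episode with context $x$. The signal $y_1$ is a fair bit independent of $r_1$. Playing action $1$ at a later turn produces a fresh fair bit. The first later turn with another action reveals $\xi$, and hence $r_1$. Such a turn costs $1/2$, and it contributes at most
\[
\mathrm{KL}\big(\mathrm{Bernoulli}(\tfrac12+\epsilon)\,\|\,\mathrm{Bernoulli}(\tfrac12-\epsilon)\big)\le16\epsilon^2
\]
to the divergence between $\theta$ and $\theta'$. No other observation contributes. By the chain rule, the divergence between the two interactions is at most $32\epsilon^2R_x(\theta)=2m^{-2/3}R_x(\theta)$.

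If $R_x(\theta)<m^{2/3}/4$, Pinsker's inequality puts the interactions within $1/2$ of each other. A wrong first action costs at least $2\epsilon$, so $R_x(\theta)+R_x(\theta')\ge\epsilon m=m^{2/3}/4$. This inequality is immediate if $R_x(\theta)\ge m^{2/3}/4$. Averaging over $\theta$ and summing over $x$ gives regret at least $Lm^{2/3}/8\ge L^{1/3}T^{2/3}/16$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
Use the users from part (d). The MDP contains a chain with one state in each layer, starting at $s_1$. Action $1$ moves along the chain, and every other action leaves it permanently. All reward vectors are $\frac12\mathbf e_1$, except at the last state of the chain, where $f$ has $\mathbf e_1$ and $f'$ has $\mathbf e_2$.

On a trajectory that reaches this state, $r_1,\dots,r_{H-1},\xi$ are independent fair bits. Hence $W_{f,\tau}$ and $W_{f',\tau}$ are both uniform on $\{0,1\}^H$. On all other trajectories the two functions agree. The interactions under $f$ and $f'$ thus have the same law.

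Under either function, the optimal value is $(H+1)/2$, and no trajectory has a larger total mean reward. Every trajectory has total mean reward at most $H/2$ under at least one of the two functions. The two regrets therefore sum to at least $T/2$.
\end{proof}

\end{document}
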